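# Majority Vote Suffices for Distributed SignSGD: Nearly Tight Rates With Heterogeneous Data, Dropouts and Sign Inversions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Phong and Phuong state the rate $O(1/\sqrt{MT})$ for $M$ workers that exchange randomly dropped signs for $T$ rounds. Their theorem assumes identical data distributions, bounded gradients, fault-free links, and a server that averages and stores errors. We obtain this rate without any of the four assumptions. Our server only returns a majority vote, and the signs sent to it may be inverted at any rate below one half. Up to logarithms in the second term, the squared gradient norm is $O((MT)^{-1/2}+M^{-1/5}T^{-3/5})$. We prove that every algorithm built on a faulty majority vote must pay both terms. The second term disappears if the gradient noise is light-tailed or the votes are exact.

**INDEX TERMS** Majority vote, network-fault tolerance, heterogeneous data, distributed SGD, lower bounds.

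## I. INTRODUCTION

### A. BACKGROUND

In signSGD with majority vote [2], each worker sends one sign per coordinate and the server returns the majority. The server needs no memory, and each message is as short as a dense message can be. However, a vote behaves like a median, whereas the gradient of the training loss is a mean. When the workers hold different data, the method can miss all stationary points, even with exact local gradients [3], [6].

DROPSIGNSGD, due to Phong and Phuong [1], keeps the sign messages and drops some of them at random. It replaces the vote by an average with error feedback. Theorem 1 of [1] states the rate $O(1/\sqrt{MT})$ for identical data distributions and bounded gradients. Its final inequality contains a term of order $M/T$, so this rate requires $T=\Omega(M^3)$. Sign inversions are examined only by experiment.

This paper asks what the plain vote can achieve when the data differ and the links are faulty.

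### B. OUR CONTRIBUTIONS

- **Upper bound.** A new algorithm, TALLYSGD, attains $O(1/\sqrt{MT})$ from majority votes alone (Theorem 1). It allows arbitrarily different smooth local losses, unbounded gradients, dropouts in both directions, and random inversions at an unknown rate bounded by $p<1/2$.
- **Earlier speedup.** With light-tailed noise or exact votes, this rate holds once $T$ exceeds $M$ by a polylogarithmic factor.
- **Lower bound.** If only the variance is bounded and the votes are faulty, an additional term $M^{-1/5}T^{-3/5}$ is unavoidable (Theorem 2). TALLYSGD matches it. Up to logarithms, linear speedup in this case is possible exactly when $T\gtrsim M^3$.

**TABLE 1.** Bounds on the squared gradient norm for $T\ge M$. Logarithms and all parameters except $M,T$ are omitted. The bounds of [5] concern the expected norm and have been squared.

| Paper | Server | Different data | Faults | Bound |
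|---|---|---|---|---|
| Phong–Phuong [1] | average, with memory | no | no | $(MT)^{-1/2}+M/T$ |
| Huang et al. [8], He et al. [9] | average | yes | no | $(MT)^{-1/2}$ |
| Jiang et al. [5] | randomized sign | yes | no | $T^{-1/2}$ |
| Jiang et al. [5] | vote | yes | no | $1/T+1/M$ |
| Chen et al. [3] | vote | yes | no | $T^{-1/4}$ |
| Theorems 1 and 2 | vote | yes | yes | $\Theta((MT)^{-1/2}+M^{-1/5}T^{-3/5})$ |
| Theorem 1, light tails | vote | yes | yes | $(MT)^{-1/2}$ |

The main device is a *tally*. Some workers vote their own signs, while the others use their votes to shift the threshold by a random amount. This gives a practically unbiased count without knowledge of the fault law. A rough count is cheap, but an exact count takes about $M$ rounds. The algorithm is arranged to need exact counts only once every $M$ steps.

Section II gives the model, Section III the upper bound, and Section IV the lower bound.

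### C. RELATED WORKS

Bernstein et al. [2] analyze the vote for identical data and symmetric unimodal noise. They allow a worst-case minority of blind adversaries, a fault model incomparable with ours. Adversarial workers with binary messages are also studied in [7].

For different data, added noise or stochastic signs reduce the bias of the vote [3]–[5]. The resulting bounds have an error floor or lack the linear speedup. Jiang, Li and Zhang [6] obtain optimal variance-reduced rates by giving up the vote and tracking the gradient at the server. When the server can decode each message, NEOLITHIC is nearly optimal for general compressors [8], [9]. We know of no earlier method that obtains linear speedup on different data from a plain vote.

We use no statement from [1]. The contraction factor in its Lemma 1 depends on the vector being compressed, whereas its Lemma 2 needs a uniform factor.

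Several of our tools are borrowed:

- Padding a majority gate to move its threshold is folklore in circuit complexity.
- Dithering [12], random rotation before quantization [13], and the median of means [16] are standard.
- The slowly moving reference vectors follow DIANA [14], and occasional exact synchronization appears in MARINA [15].
- The lower bound uses the rarely informative oracle of Arjevani et al. [10]. Like Tyurin [11], who treats random sparsifiers, it groups logarithmically many discoveries into one stage.
- Hidden valleys go back to [17], [18]. A recursive hard instance for exact oracles appears in [19].

## II. MATHEMATICAL ASSUMPTIONS FOR CONVERGENCE

Worker $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_i f_i$. Norms are Euclidean.

*Assumption 1:* Each $f_i$ is $L$-smooth, $f(x_0)-\inf f\le\Delta$, and $\|\nabla f_i(x_0)-\nabla f(x_0)\|\le\zeta$.

The bound $\zeta$ concerns the starting point only and enters only through a logarithm.

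*Assumption 2:* In each round, each worker may draw one stochastic gradient of its loss at a point of its choice. Given the past, these samples are independent and unbiased, with variance at most $\sigma^2$.

*Assumption 3:* In each round, each worker then sends a vector in $\{\pm1\}^d$. The following happens in every coordinate.

1. Each sign is kept with probability $\beta$, independently across workers.
2. Independently, the signs of a random set of workers are inverted. Either this set contains each worker independently with a common probability at most $p<1/2$, or it is uniform among the sets of some size at most $pM$.
3. The server takes the majority of the signs that arrive and breaks ties by a fair coin.
4. Independently, with probability $\tilde\beta$ all workers receive the result. Otherwise they all receive $0$.

These random choices are independent across rounds and of everything else. Their laws are fixed in advance but may vary with the round. Different coordinates may be dependent. Workers observe only their own samples, the broadcasts, and a shared random seed.

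Assumption 3 includes the experiment in [1], in which whole messages on randomly chosen links are inverted. Positive rescaling is harmless, because the server reads only signs. We call any algorithm in this model a *vote algorithm*.

Put
$$\lambda_0=\beta(1-2p)^2,\qquad \lambda=\tilde\beta\lambda_0,\qquad N=2+\frac{dMT}{\lambda}+\frac{\sigma^2+\zeta^2}{L\Delta},\qquad \Lambda=\log N.$$
Our bounds involve three terms:
$$R_1=\sigma\sqrt{\frac{L\Delta}{MT}},\qquad R_2=\frac{\sigma^{4/5}}{(\lambda M)^{1/5}}\Big(\frac{L\Delta}{T}\Big)^{3/5},\qquad R_3=\frac{L\Delta}{\lambda T}.\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that in the upper bound they may depend on $\beta,p$ when $M<32/\lambda_0$.

A quantity is *negligible* if, for any desired constant $a$, enlarging the constants in the algorithm makes it $O(N^{-a})$. Here gradients are measured in units of $\sqrt{L\Delta}$. Every estimate that the workers share is surely bounded by a fixed power of $N$, as is every true gradient along the trajectory. Events of negligible probability therefore contribute negligibly to all expectations below.

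## III. ALGORITHM 1 AND ITS MATHEMATICAL CONVERGENCE

We first turn votes into counts and then counts into means. Call the votes *exact* if $\beta=1$ and $p=0$. This also covers fault-free links with one dropout mask common to all workers, since that mask can be merged with the server's.

Let $W=1$ for exact votes and $W=\sqrt{8M/\lambda_0}$ otherwise.

*Lemma 1 (Tally):* Suppose worker $i$ holds $s_i\in\{\pm1\}^d$. In $O(\Lambda^2/\tilde\beta)$ rounds, the workers can compute a common estimate of $\sum_i s_i$. In each coordinate it has negligible bias and mean squared error at most $CW^2$.

*Proof:* The coordinates are handled in parallel, so consider one of them.

*Polls.* In a poll, the workers repeat the same signs for $\lceil C\Lambda/\tilde\beta\rceil$ rounds. The outcome $Y\in\{-1,0,1\}$ is the sign of the sum of the broadcasts. Let $n$ be the sum of the signs sent. Each round treats the workers exchangeably and the two signs symmetrically. Hence
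$$\mathbf E[Y]=\Psi(n)\quad\text{for some odd function }\Psi.\tag{2}$$
The function $\Psi$ is unknown and may differ from poll to poll.

Suppose $n\ge W$. The sum received in one round has mean at least $\beta(1-2p)n$. The channel multiplies the signs by factors of variance at most $\beta$, whose common pairwise covariance lies in $[-\beta^2/(M-1),0]$. The received sum therefore has variance at most $2\beta M$.

By Chebyshev's inequality, the majority is correct with probability at least $3/4$. For exact votes it is always correct. By Bernstein's inequality and symmetry,
$$|n|\ge W\quad\Longrightarrow\quad \Pr[Y\ne\operatorname{sign}n]\text{ is negligible}.\tag{3}$$

*The case $M\ge\max\{4,2W\}$.* Divide the workers into at most eight groups of size at most $M/4$. It suffices to estimate the sum $S$ of one group.

The $h\ge3M/4$ workers outside the group can make their signs sum to $-u$ for any $u\in\mathcal U=\{-h,-h+2,\dots,h\}$. A poll then has $n=S-u$.

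Run a binary search on $\mathcal U$, moving the lower endpoint when $Y=1$ and the upper endpoint otherwise. By (3), except with negligible probability, it ends with adjacent endpoints $u_0,u_0+2$ such that
$$u_0-W<S<u_0+2+W.$$
Let $\mathcal V$ consist of the points of $\mathcal U$ within $2W+4$ of $u_0$, and let $u_-,u_+$ be its extremes. Since also $h-|S|\ge M/2\ge W$, we have $S-u_-\ge W$ and $u_+-S\ge W$.

Draw $u$ uniformly from $\mathcal V$, poll once more, and set
$$\hat S=\frac{u_-+u_+}{2}+|\mathcal V|\,Y.$$
By (2), the conditional mean of the last term is $\sum_{u\in\mathcal V}\Psi(S-u)$. Opposite arguments cancel in this sum. There remain $|S-(u_-+u_+)/2|$ terms. Their arguments all have the sign of $S-(u_-+u_+)/2$ and absolute value at least $W$.

Thus (3) shows that the bias is negligible. After a successful search $|\hat S-S|\le CW$, and $|\hat S|\le CM$ always.

*The remaining case.* Here $M<32/\lambda_0$. For either inversion law, the majority is a maximum-likelihood test between "all sent $+1$" and "all sent $-1$". It therefore does at least as well as reading one worker's symbol. So the majority has mean at least $\beta(1-2p)$ when all send $+1$. With a poll length depending on $\beta,p$, the difference $1-\Psi(M)$ is negligible.

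Use groups of one worker, and draw $u$ from all $M$ points of $\mathcal U$. The same cancellation gives $\mathbf E[MY]=S\,\Psi(M)$. The number of groups and the size of the errors are bounded in terms of $\beta,p$. ∎

*Lemma 2 (Two Means):* Suppose worker $i$ holds $a_i\in\mathbb R^d$ with $\|a_i\|\le B$, where $B$ is known and is at most a fixed power of $N$. Let $\bar a=\frac1M\sum_i a_i$.

(a) If $C\Lambda^2/\tilde\beta\le r\le T$, a procedure ROUGH estimates $\bar a$ in $r$ rounds, with negligible bias and mean squared error at most
$$\nu=\frac{C\Lambda^3B^2}{\lambda Mr}.\tag{4}$$

(b) A procedure EXACT estimates $\bar a$ in $O(\Lambda^4W^2/\tilde\beta)$ rounds, with negligible mean squared error.

*Proof:* (a) Apply a shared, uniformly random orthogonal matrix. By concentration on the sphere, all coordinates of all rotated vectors lie in $[-B',B']$, where $B'=CB\sqrt{\Lambda/d}$, except with negligible probability. Truncate them to this interval.

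Replace each coordinate $z$ by an independent sign with mean $z/B'$. Tally these signs, multiply by $B'/M$, and rotate back. The bias is negligible, and the mean squared error is at most
$$\frac{Cd\,B'^2(M+W^2)}{M^2}\le\frac{C\Lambda B^2}{\lambda_0M}.$$
Averaging $\Omega(r\tilde\beta/\Lambda^2)$ independent repetitions gives (4).

(b) Up to negligible error, write each coordinate as $B\sum_{j\le C\Lambda}2^{-j}s_j$ with $s_j=\pm1$. For each digit position, an average of $CW^2$ tallies is within $1/3$ of the true count with probability at least $3/4$. The median of $C\Lambda$ such averages rounds to the true count, except with negligible probability. ∎

Each worker also needs a *robust mean* of $r\ge C\Lambda$ of its own samples [16]. It splits them into $\Theta(\Lambda)$ equal blocks and selects the block mean whose median distance to the block means is smallest.

By Chebyshev's and Hoeffding's inequalities, two thirds of the block means are within $C\sigma\sqrt{\Lambda/r}$ of the true gradient, except with negligible probability. The selected one is then within three times that distance. We write $\rho=C\sigma\sqrt{\Lambda/r}$ for the resulting error bound.

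Let $\operatorname{clip}_B$ be the projection onto the centered ball of radius $B$. The parameters are
$$r_0=\frac{C\Lambda^4}{\lambda},\qquad r=\left\lceil r_0+\sigma\sqrt{\frac{T}{ML\Delta}}+\Big(\frac{\Lambda^4\sigma^2T}{L\Delta\sqrt{\lambda M}}\Big)^{2/5}\right\rceil,\tag{5}$$
$$K=\Big\lfloor\frac{T}{10r}\Big\rfloor,\quad \varepsilon=\sqrt{\frac{L\Delta}{K}},\quad H=\lceil\sqrt M\rceil,\quad B=2(\rho+H\varepsilon)+\sigma\Big(\frac{\lambda M}{r}\Big)^{1/4}.\tag{6}$$
If $K=0$, the algorithm returns $x_0$.

**Algorithm 1** TALLYSGD (run by every worker $i$; the server only votes)

1. Let $h_{0,i}$ be a robust mean of $r$ samples at $x_0$, clipped to radius $\zeta+\sqrt{2L\Delta}$.
2. For $k=0,\dots,K-1$:
   - If $M$ divides $k$, reset $\hat h_k=\mathrm{EXACT}(h_{k,1},\dots,h_{k,M})$.
   - Draw $r$ samples at $x_k$. Let $g_{k,i}$ be their average and $\tilde g_{k,i}$ their robust mean.
   - Set $a_{k,i}=\operatorname{clip}_B(g_{k,i}-h_{k,i})$ and $b_{k,i}=\operatorname{clip}_B(\tilde g_{k,i}-h_{k,i})$.
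   - Set $v_k=\hat h_k+\mathrm{ROUGH}(a_{k,1},\dots,a_{k,M})$.
   - Set $h_{k+1,i}=h_{k,i}+b_{k,i}/H$ and $\hat h_{k+1}=\hat h_k+\mathrm{ROUGH}(b_{k,1},\dots,b_{k,M})/H$.
   - Set $x_{k+1}=x_k-(\varepsilon/L)\,v_k/\|v_k\|$, with no move if $v_k=0$.
3. Return $\hat x=x_k$, where $k$ is uniform among the $\lceil K/2\rceil$ indices with the smallest $\|v_k\|$.

The vectors $x_k,v_k,\hat h_k$ are the same at all workers. Note that $\|\nabla f(x_0)\|^2\le2L\Delta$ by smoothness, so the clipping in step 1 does not increase the error.

*Lemma 3 (Total Error Bound):* For every $k<K$,
$$\mathbf E\|v_k-\nabla f(x_k)\|^2\le C\Big(\frac{\sigma^2}{Mr}+\frac{\sigma^4}{r^2B^2}+\nu+\varepsilon^2\Big)\le C'\varepsilon^2.\tag{7}$$

The proof is given at the end of the paper.

*Theorem 1 (Convergence of TALLYSGD):* Let Assumptions 1–3 hold, and let $T\ge C\Lambda^4M/\lambda$. Then Algorithm 1 uses at most $T$ rounds and
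$$\mathbf E\|\nabla f(\hat x)\|^2\le C\big(R_1+\Lambda^{8/5}R_2+\Lambda^4R_3\big).\tag{8}$$
With the changes described in the proof, the term $R_2$ can be removed in either of two cases:

- (i) every sample has noise $\xi$ with $\mathbf E\exp(\|\xi\|^2/\sigma^2)\le e$, given the past;
- (ii) the votes are exact.

Taking $\hat x$ as the final model gives the same bound for $\min_t\mathbf E\|\nabla f(x_t)\|^2$, the quantity considered in [1].

*Proof of Theorem 1:* By (5), it suffices to prove the bound $CL\Delta r/T$. If $K=0$, this follows from $\|\nabla f(x_0)\|^2\le2L\Delta$. So let $K\ge1$, in which case $\varepsilon^2=\Theta(L\Delta r/T)$.

A call to EXACT takes at most $Mr_0$ rounds, and we may assume $T\ge2Mr_0$. The total number of rounds is at most
$$r+3rK+(K/M+1)Mr_0\le5rK+Mr_0\le T.$$

Write $e_k=v_k-\nabla f(x_k)$. Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac\varepsilon L\big(\|v_k\|-\|e_k\|\big)+\frac{\varepsilon^2}{2L}.$$
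Summing over $k$ and using $K\varepsilon^2=L\Delta$, we get
$$\frac1K\sum_k\|v_k\|\le\frac{3\varepsilon}2+\frac1K\sum_k\|e_k\|.$$
Each of the $\lceil K/2\rceil$ smallest values of $\|v_k\|$ is at most twice this average. Since $\|\nabla f(x_k)\|^2\le2\|v_k\|^2+2\|e_k\|^2$, Jensen's inequality and Lemma 3 yield
$$\mathbf E\|\nabla f(\hat x)\|^2\le C\varepsilon^2+\frac CK\sum_k\mathbf E\|e_k\|^2\le C\varepsilon^2.$$
This proves (8).

In cases (i) and (ii), delete the last summand of $r$ in (5). We only need to check that $\mathbf E\|e_k\|^2\le C\varepsilon^2$ still holds.

In case (i), also delete the last summand of $B$. An average of $r$ such noise vectors has norm at most $C\sigma\sqrt{\log(2d/\delta)/r}$ with probability $1-\delta$ [20]. It is therefore at most $\rho\le B/2$, except with negligible probability. The term $\sigma^4/(r^2B^2)$ in (7) bounds the squared clipping bias in (12) below, and this bias is now negligible. Moreover, $r\ge r_0$ gives $\nu\le C\sigma^2/(Mr)+C\varepsilon^2\le C'\varepsilon^2$.

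In case (ii), EXACT takes at most $r_0$ rounds. At every step, let $v_k$ be the result of EXACT applied to the $g_{k,i}$, clipped to radius $N^3\sqrt{L\Delta}$. The true local gradients have norm at most half this radius. The estimate (12), with zero reference vectors, then gives $\mathbf E\|e_k\|^2\le C\sigma^2/(Mr)+C\varepsilon^2$. ∎

## IV. THE COST OF SIGN INVERSIONS

We now show that $R_2$ is necessary. In the hard instance, useful samples are rare. The few workers that receive one must make themselves heard through the noise in everybody else's votes.

*Theorem 2 (Lower Bound):* Let $1/10\le p<1/2$. Suppose each sign is inverted with probability $p$, and all dropouts, inversions and tie-breaks are independent. Let $d$ be sufficiently large; a polynomial in $M,T,\sigma^2/(L\Delta)$ and $L\Delta/\sigma^2$ suffices. Consider any vote algorithm in which a designated worker outputs $\hat x$ after $T$ rounds.

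(a) Some instance with $f_1=\dots=f_M$ satisfies Assumptions 1–2 and has $\mathbf E\|\nabla f(\hat x)\|^2\ge c\min\{L\Delta,R_1\}$.

(b) If $\max\{R_1,R_3\}\le R_2\le L\Delta$, some such instance has
$$\mathbf E\|\nabla f(\hat x)\|^2\ge\frac{cR_2}{\log^9(2MT)}.$$

Fix all parameters other than $M,T,d$, and let $d$ be a large enough polynomial in $MT$. In the range of Theorem 1, the two theorems then determine the minimax rate as $(MT)^{-1/2}+M^{-1/5}T^{-3/5}$, up to logarithms.

*Proof of Theorem 2:* Part (a) is known. Theorem 3 of [10] states that, for $\epsilon\le c\sqrt{L\Delta}$ and in polynomially large dimension, every randomized algorithm needs $cL\Delta\sigma^2/\epsilon^4$ samples to reach $\mathbf E\|\nabla f\|\le\epsilon$. A vote algorithm uses at most $MT$ samples.

*Parameters.* For (b), let $q=\lceil C\log(2MT)\rceil$ with $C$ large, and let $n=d-1\ge q$. By (a), we may assume $R_2\ge qR_1$. Set
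$$r=\Big\lceil\frac{TR_2}{L\Delta}\Big\rceil,\qquad \pi=\frac{R_2}{q\sigma^2},\qquad \kappa=6Mr\pi+q.$$
Since $R_2\ge R_3$, we have $r\le2TR_2/(L\Delta)$. The identity $R_2^5=MR_1^4R_3$ gives $R_2^2\le\sqrt M R_1^2$ and $R_2\le MR_3/q^4$. Substituting (1), we obtain
$$r\pi\le1,\qquad r^3\pi^2\lambda M\le\frac8{q^2},\qquad\frac{r\lambda}M\le\frac2{q^4},\qquad\text{and hence}\qquad\frac{r\lambda\kappa^2}{M}\le\frac C{q^2}.\tag{9}$$

*The instance.* Take the random function $F$ of Lemma 5 with $\ell=q^9L\Delta/R_2$, and let $C_1\ge1$ bound its smoothness constant. With $x_0=0$, put
$$f(x)=\frac{La^2}{C_1}F(x/a),\qquad\text{where}\quad\frac{2\ell La^2}{C_1}=\Delta.$$
Then Assumption 1 holds, and $\nabla f(x)=\gamma\nabla F(x/a)$ with $\gamma^2=R_2/(2C_1q^9)$. We work with $F$, for which the allowed variance is $S=\sigma^2/\gamma^2$. Note that $q^8/S\le\pi$.

Let $\mathbf e$ be the first coordinate vector. Each sample uses a fresh uniform $\xi\in[0,1]$, and a query at $x$ returns $O(\nabla F(x),\xi)$, where
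$$O(G,\xi)=\mathbf e+(G-\mathbf e)\frac{\mathbf 1\{\xi\le\alpha\}}{\alpha},\qquad\alpha=\min\Big\{1,\frac{\|G-\mathbf e\|^2}{S}\Big\},$$
and $O(\mathbf e,\xi)=\mathbf e$. This oracle is unbiased and has variance at most $S$.

Divide the rounds into stages of length $r$. There are at most $2L\Delta/R_2\le P$ stages, with $P$ as in Lemma 5. Call a sample *lucky* if $\xi\le\pi$.

A binomial variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\mathbf EX$. So with probability at least $3/4$, every stage contains at most $\kappa$ lucky samples, and fewer than $q$ at each worker. Fix values of all the $\xi$ with this property, and fix the algorithm's own randomness.

*A modified run.* In stage $\iota$, suppose a worker that has had $j$ lucky samples earlier in the stage queries $x$. Answer with $O(G_{\iota,j+1}(x),\xi)$, using the fields of Lemma 5.

Call this query a *jump* if $G_{\iota,j+1}(x)\ne\nabla F(x)$. Call the final output a jump if it lies in the set $Z$ of Lemma 5. If there is no jump, the modified and true runs coincide and the output satisfies $\|\nabla F\|\ge c$.

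Fix a stage $\iota$ of the modified run. Condition on all earlier broadcasts and on the first $o_\iota$ random vectors defining $F$. Earlier answers used no other vectors, so the remaining ones, denoted $\omega$, keep their product law.

By Lemma 5(d), an unlucky sample returns $O(G_{\iota,0}(x),\xi)$, which does not involve $\omega$. This has two consequences.

- The signs of a worker with no lucky sample in the stage are functions of past broadcasts alone.
- A point chosen by a worker after $j$ lucky samples is a function of past broadcasts and the first $j$ vectors of $\omega$.

Let $\mathbb P$ be the joint law of $\omega$ and the broadcasts of this stage. Define a second law $\mathbb Q$ by changing how the broadcasts are generated. In each round and coordinate, let $u$ count the $+1$ signs among the workers that have no lucky sample in the stage. Draw the broadcast from the law $Q_u$ of Lemma 4.

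Under $\mathbb Q$, the broadcasts are independent of $\omega$. Lemma 5(c) therefore gives
$$\mathbb Q[\text{jump}]\le(Mr+1)2^{-n}.$$
The true number of $+1$ signs differs from $u$ by at most $\kappa$. Applying Lemma 4 successively to the at most $rd$ broadcast symbols, and then (9), gives
$$\mathbf E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le\Big(1+\frac{C\lambda\kappa^2}M\Big)^{rd}\le e^{Cd/q^2}\le2^{n/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb P[\text{jump}]\le\sqrt{Mr+1}\,2^{-n/4}$. The sum over all stages is at most $1/4$, because $n\ge q$.

Thus $\|\nabla f(\hat x)\|\ge c\gamma$ with probability at least $1/2$. Some realization of $F$ then satisfies (b). ∎

## V. CONCLUSION

A memoryless majority vote supports linear speedup on heterogeneous data, even when signs are dropped and inverted. Under a variance bound alone, faulty votes add a term $M^{-1/5}T^{-3/5}$, and this term is sharp up to logarithms.

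The results have limits. They concern a new algorithm, which has not been tested experimentally. The faults are random, and all workers hear the same broadcast, so Byzantine workers are not covered. The lower bound uses faults that are independent across coordinates, and a general unbiased oracle that need not be the gradient of a sample loss. We do not claim that the dependence of $R_3$ on $\lambda$ is optimal.

## AUXILIARY LEMMAS

*Lemma 4 (Few Workers Have Little Influence):* For the channel of Theorem 2, let $P_u$ be the law of one broadcast symbol when $u$ workers send $+1$. For every $\kappa>0$ there are laws $Q_u$ such that
$$\chi^2(P_{u'}\,\|\,Q_u)\le C\lambda\kappa^2/M\qquad\text{whenever }|u'-u|\le\kappa.$$

*Proof:* Passing two laws on $\{\pm1\}$ through the server's dropout multiplies their $\chi^2$ divergence by $\tilde\beta$. So we may assume $\tilde\beta=1$.

Let $\mu_\pm$ be the law of the symbol received from a worker that sends $\pm1$, and let $\phi=d\mu_-/d\mu_+-1$. Under $\mu_+$, the function $\phi$ has mean zero and variance $\lambda_0/(p(1-p))\le12\lambda_0$.

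Let $\pi_u=P_u(+1)$, and let $y_1,\dots,y_u$ be the symbols received from the workers that send $+1$. Switching any one of these workers has the same effect. Averaging over them gives
$$\pi_{u-1}-\pi_u=\mathbf E\Big[\big(\mathbf 1\{\text{vote}=+1\}-\pi_u\big)\frac1u\sum_{i\le u}\phi(y_i)\Big].$$
By Cauchy–Schwarz, $\chi^2(P_{u-1}\|P_u)\le12\lambda_0/u$. Symmetrically, $\chi^2(P_u\|P_{u-1})\le12\lambda_0/(M-u+1)$.

Both divergences dominate $\|\sqrt{P_u}-\sqrt{P_{u-1}}\|^2$, which is therefore at most $24\lambda_0/M$. The triangle inequality gives
$$\|\sqrt{P_{u'}}-\sqrt{P_u}\|\le\theta:=\kappa\sqrt{24\lambda_0/M}.$$

Define $Q_u=(P_u+\theta^2)/(1+2\theta^2)$ pointwise. If $\theta\ge1$, then $Q_u\ge1/3$ and the claim is immediate. Otherwise $P_{u'}\le2(P_u+\theta^2)\le6Q_u$ and $\|\sqrt{P_u}-\sqrt{Q_u}\|^2\le2\theta^2$. Hence
$$\chi^2(P_{u'}\|Q_u)\le(1+\sqrt6)^2\,\|\sqrt{P_{u'}}-\sqrt{Q_u}\|^2\le C\theta^2.\qquad∎$$

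*Lemma 5 (A Hidden Valley):* Let $q\ge C$ and $n\ge1$ be integers, and let $\ell\ge q^8$. There is a random function $F$ on $\mathbb R^{1+n}$, determined by a finite sequence of independent vectors, with the following properties. There are $P\ge\ell/(2q^8)$ indices $o_1,\dots,o_P$ with $o_\iota+q\le o_{\iota+1}$, and:

(a) $F$ is $C$-smooth and $F(0)-\inf F\le2\ell$.

(b) $\|\nabla F\|\ge c$ outside a random set $Z$.

(c) For $\iota\le P$ and $0\le j\le q$, there is a vector field $G_{\iota,j}$ determined by the first $o_\iota+j$ vectors. Conditionally on these vectors, for $j<q$ and every fixed $x$,
$$\Pr\big[x\in Z\ \text{ or }\ \nabla F(x)\ne G_{\iota,j+1}(x)\big]\le2^{-n}.$$

(d) If $G_{\iota,j}(x)\ne G_{\iota,0}(x)$, then $G_{\iota,0}(x)=\mathbf e$ and $\|G_{\iota,j}(x)-\mathbf e\|^2\le q^8$.

*Proof:* Write $x=(\tau,y)\in\mathbb R\times\mathbb R^n$. The function will have slope $+1$ in $\tau$ away from a narrow random valley, whose floor has slope $-1$. Smoothness prevents a valley from being both deep and narrow, so we place it inside nested terraces.

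*Scales.* To a length $\ell_k$, attach
$$m_k=\lfloor\ell_k^{1/6}\rfloor,\qquad D_k=\ell_k^{3/4},\qquad w_k=\ell_k^{1/2},\qquad H_k(\tau)=\ell_k+2\tau.$$
Start from $\ell_J=\ell$. While $\ell_k\ge q^8$, define $\ell_{k-1}$ by
$$\ell_k=m_k(\ell_{k-1}+3D_k)+D_k.$$
Number the levels so that the last length is $\ell_0<q^8$, and put $w_{J+1}=w_J$.

The length $\ell_{k-1}$ is within a factor of two of $\ell_k^{5/6}$. Since $3/5<5/8<3/4<5/6$, we have for $k\ge1$
$$w_k\le w_{k+1}\ll D_{k-1}\ll D_k\ll\ell_{k-1},\tag{10}$$
where each ratio marked $\ll$ is as small as desired for large $q$. Also $m_0\ge q$.

Finally, $m_k\ell_{k-1}\ge\ell_k(1-4\ell_k^{-1/12})$, and the lengths grow doubly exponentially. Therefore $P:=m_1\cdots m_J\ge\ell/(2q^8)$.

*Construction.* Let $\psi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies $\psi'\ge\min\{\psi,1-\psi\}$. Define
$$b_{a,w}(y)=1-\psi(\|y-a\|/w-1).$$
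This bump equals $1$ within distance $w$ of $a$ and $0$ beyond distance $2w$. A *well* is a function $h(\tau)\,b_{a(\tau),w(\tau)}(y)$. Whenever a parameter passes from one value to another during a phase, it is interpolated by $\psi$ rescaled to that phase.

A *node* of level $k$ is a function $U$ on $[0,\ell_k]\times\mathbb R^n$. It has stations $a_j=D_k\omega_j$ for $1\le j\le m_k+1$, where the $\omega_j$ are fresh and uniform in the unit ball. The last station is its *exit*. The node begins with center $0$ and radius $w_{k+1}$.

In a *Move* phase, $U=H_k\,b_{a(\tau),w(\tau)}$, and the center and radius pass from their current values to prescribed targets.

A node of level $0$, called a *leaf*, consists of $m_0+1$ Moves of equal duration. They visit its stations in order, with constant radius $w_1$.

A node of level $k\ge1$ runs four phases for each $j=1,\dots,m_k$. The third has duration $\ell_{k-1}$ and the others have duration $D_k$. Let $\tau_j$ be the starting time of the third, and put $A_j=H_k(\tau_j)-\ell_{k-1}$.

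1. *Move* to center $a_j$ and radius $w_k$.
2. *Open:* $U=(H_k-A_j)\,b_{a_j,w_k}+A_j\,b_{a_j,w(\tau)}$, where $w(\tau)$ passes from $w_k$ to $2D_{k-1}$.
3. *Child:* $U=U'(\tau-\tau_j,\,y-a_j)+A_j\,b_{a_j,2D_{k-1}}$, where $U'$ is a fresh node of level $k-1$. Let $a_j'$ be $a_j$ plus the exit of $U'$.
4. *Close:* $U=(H_k-A(\tau))\,b_{a_j',w_k}+A(\tau)\,b_{a_j,2D_{k-1}}$, where $A(\tau)$ passes from $A_j$ to $0$.

We call the second summand in phases 2–4 the *terrace*. The node ends with a Move of duration $D_k$ to its exit and radius $w_{k+1}$.

Values and first derivatives agree at all junctions, because $H_k(\tau)-A_j=H_{k-1}(\tau-\tau_j)$ and $\psi'(0)=\psi'(1)=0$. By (10) and induction, a node of level $k$ is supported in $\|y\|\le2D_k$. So each child lies in the flat part of its terrace. The same holds for the narrow well of a Close phase.

It remains to extend the top node $U_J$ to all $\tau$. Let $\hat H$ be the $C^1$ function that equals $\ell/4$ for $\tau\le-\ell/2$, equals $\ell+2\tau$ for $\tau\ge-\ell/4$, and is quadratic in between. With $a_*$ the exit of $U_J$, put
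$$\hat U=\begin{cases}\hat H\,b_{0,w_J},&\tau\le0,\\ U_J,&0\le\tau\le\ell,\\ \hat H\,(1-\psi(\tau/\ell-1))\,b_{a_*,w_J},&\tau\ge\ell.\end{cases}$$
Let $\Gamma(z)=\int_0^z\min\{1,\max\{0,s\}\}\,ds$. Let $\varrho(\tau)$ pass from $w_J-1$ to $2D_J$ on $[-\ell/4,0]$ and be constant on either side. Define
$$F=-\tau+\hat H-\hat U+\Gamma(\|y\|-\varrho(\tau)),\qquad Z=\{\tau\ge\ell,\ \|y-a_*\|\le2w_J\}.$$

*Property (a).* Every well satisfies
$$0\le h\le Cw^2,\quad|h'|\le Cw,\quad|h''|\le C,\quad\|a'\|+|w'|\le C,\quad\|a''\|+|w''|\le C/w,$$
where primes denote derivatives in $\tau$. Its bump therefore has first derivatives $O(1/w)$ and second derivatives $O(1/w^2)$ in operator norm. So the well has Hessian $O(1)$ almost everywhere.

At any point, all wells but at most two are locally constant, because children lie in the flat parts of their terraces. The term with $\Gamma$ also has bounded Hessian. Hence $F$ is $C$-smooth.

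We have $F(0)=0$. Also $\hat U\le\hat H$ everywhere, and $\hat U=0$ for $\tau\ge2\ell$. These give $F\ge-2\ell$.

*Property (b).* For a well $V=hb$, the bounds on $a'$ and $w'$ give
$$|\partial_\tau V-h'b|\le C\|\nabla_yV\|.$$
Moreover, $\|\nabla_yV\|\ge(h/w)\min\{b,1-b\}$. Consequently,
$$w|h'|\le Ch\quad\Longrightarrow\quad\operatorname{dist}\big(\partial_\tau V,\{0,h'\}\big)\le C\|\nabla_yV\|.\tag{11}$$
By (10), this hypothesis holds for every well in a node other than a terrace. In a Close phase, for example, $w|h'|\le C\ell_k^{3/4}$ and $h\ge\ell_{k-1}$.

We show that $\Phi=\tau-U$ satisfies $|\partial_\tau\Phi|+C\|\nabla_y\Phi\|\ge1$ in every node, with one constant $C$ for all levels.

- *Move.* Here $h'=2$, so (11) puts $\partial_\tau\Phi$ within $C\|\nabla_y\Phi\|$ of $\pm1$.
- *Open.* The two wells are concentric, so the norms of their $y$-gradients add. The terrace has $h'=0$, and the same conclusion follows.
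- *Child.* On the flat part of the terrace, $\nabla\Phi$ is the corresponding gradient for the child. Elsewhere $\partial_\tau\Phi=1$.
- *Close.* Here $A'\le0$. Outside the narrow well, $\partial_\tau\Phi\ge1$. Inside it the terrace is flat, and (11) puts $\partial_\tau\Phi$ within $C\|\nabla_y\Phi\|$ of either $-1$ or $1-A'\ge1$.

This settles $0\le\tau\le\ell$, since $\partial_\tau F=1$ wherever the term with $\Gamma$ is nonzero.

For $-\ell/4\le\tau\le0$, the argument for Open applies, with the term $\Gamma$ in place of the terrace. For $\tau\le-\ell/4$, we have $\partial_\tau F=-1$ if $\|y\|\le w_J$, and the radial derivative is at least $1$ otherwise. For $\tau\ge\ell$, we have $\partial_\tau F=1$ outside $Z$.

*Properties (c) and (d).* Order all random vectors by the time of the Move that heads to their station. There are $P$ leaves. Let $o_\iota$ be the number of Moves before leaf $\iota$.

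From the start of that leaf onward, let $F_\iota$ be $F$ with all wells deleted except the terraces that surround the leaf. This function is determined by the first $o_\iota$ vectors. Let $G_{\iota,j}$ equal $\nabla F$ until the end of the leaf's $j$th Move, or until the start of the leaf if $j=0$. Let it equal $\nabla F_\iota$ afterwards.

The fields $G_{\iota,j}$ and $G_{\iota,0}$ differ only inside the well of the leaf. There $\nabla F_\iota=\mathbf e$, and the well has gradient norm at most $C\ell_0/w_1\le C\ell_0^{2/5}\le q^4$. This proves (d).

For (c), we may assume that $\tau$ lies after the leaf's $(j+1)$th Move. We claim that the deleted wells at time $\tau$ are supported in a ball with center $z+D\omega$ and radius at most $D/2$. Here $\omega$ is a vector not conditioned on, and $z$ does not depend on $\omega$. A fixed $y$ lies in such a ball with probability at most $2^{-n}$, so the claim proves (c).

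If $\tau\ge\ell$, take the ball in the definition of $Z$, with $D=D_J$. Otherwise, consider the lowest node whose time interval contains both the leaf and $\tau$, and let $k$ be its level. There are three cases.

- *The time $\tau$ is in a Move.* The center is a convex combination of two endpoints. Each endpoint contains its own unconditioned vector, scaled by at least $D_{k-1}$, or by $D_0$ if $k=0$. One of the two weights is at least $1/2$, and the support has radius at most $2w_{k+1}$.
- *The time $\tau$ is in the Close phase after the child containing the leaf.* The deleted well has support radius $2w_k$. It is centered at the exit of that child, so $D=D_{k-1}$.
- *The time $\tau$ is in the Open, Child or Close phase of a later station.* All deleted wells lie within $4D_{k-1}$ of that station, and $D=D_k$.

In each case the claim follows from (10). ∎

## PROOF OF LEMMA 3

Put $\delta_{k,i}=\nabla f_i(x_k)-h_{k,i}$. Except with negligible probability, all robust means have error at most $\rho$. On that event, we claim that
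$$\|\delta_{k,i}\|\le\rho+H\varepsilon\le B/2\qquad\text{for all }k,i.$$
This holds for $k=0$. If it holds at step $k$, then $\|\tilde g_{k,i}-h_{k,i}\|\le B$, so the clipping in $b_{k,i}$ is inactive. One step changes $\nabla f_i$ by at most $\varepsilon$. Hence
$$\|\delta_{k+1,i}\|\le(1-1/H)\|\delta_{k,i}\|+\rho/H+\varepsilon\le\rho+H\varepsilon.$$

With bars denoting averages over the workers,
$$v_k-\nabla f(x_k)=(\hat h_k-\bar h_k)+(v_k-\hat h_k-\bar a_k)+(\bar a_k-\bar\delta_k).$$

The first term is the error of the latest call to EXACT, plus $1/H$ times the sum of fewer than $M$ errors of ROUGH. Given its past, each of these errors has negligible mean and second moment at most $\nu$. Their centered versions are orthogonal. Since $H^2\ge M$, the first term has second moment at most $C\nu$, up to a negligible amount.

The second term has second moment at most $\nu$, by Lemma 2.

For the third term, condition on a past in which all $\|\delta_{k,i}\|\le B/2$. The vectors $\xi_i=g_{k,i}-\nabla f_i(x_k)$ are independent and centered, with $\mathbf E\|\xi_i\|^2\le\sigma^2/r$. We have $a_{k,i}=\operatorname{clip}_B(\delta_{k,i}+\xi_i)$.

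Clipping is $1$-Lipschitz, so it does not increase the variance. It moves its argument by at most $(\|\xi_i\|-B/2)_+\le\|\xi_i\|^2/(2B)$. Therefore
$$\mathbf E\|\bar a_k-\bar\delta_k\|^2\le\frac{\sigma^2}{Mr}+\max_i\Big(\mathbf E\big(\|\xi_i\|-B/2\big)_+\Big)^2\le\frac{\sigma^2}{Mr}+\frac{\sigma^4}{4r^2B^2}.\tag{12}$$
Negligible terms are $O(\varepsilon^2)$, so the first inequality in (7) follows.

For the second inequality, insert (6) into (4). Using $\lambda Mr\ge1$ and $r\ge r_0$, we find
$$\frac{\sigma^4}{r^2B^2}+\nu\le\frac{C\Lambda^4\sigma^2}{r^{3/2}\sqrt{\lambda M}}+C\varepsilon^2.$$
By (5), both $\sigma^2/(Mr)$ and $\Lambda^4\sigma^2/(r^{3/2}\sqrt{\lambda M})$ are at most $L\Delta r/T\le\varepsilon^2$. ∎
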